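# Birds Come in Pairs: Provable Adequacy–Fluency Control at Full Effective Sample Size in Meta-Evaluation of Machine Translation

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a meta-evaluation of machine translation rewards adequacy or fluency depends on the $K$ systems it contains. Recent work steers this lean by reweighting the systems, with empirical support and at a cost in effective sample size (ESS). We ask whether the lean can be steered with a guarantee for every scorer, and whether the cost is necessary. For pairwise accuracy (PA) and soft pairwise accuracy (SPA), we characterize the changes of *pair* weights that lower no scorer's reward for favouring adequacy. On any pool, linear programming finds the widest such sweep that keeps ESS equal to $K$. On large i.i.d. pools whose density is bounded by an integrable product, the sweep covers all leans up to an error $O(K^{-1/2})$ under PA. Under SPA, the limiting error vanishes with the fraction of pairs that the human test leaves undecided. On the same pools, system weights offer neither benefit. Under PA, every substantially non-uniform system weighting with ESS of order $K$ reverses some scorer's preference in the wrong direction. Moreover, a lean within $\delta$ of either extreme leaves an ESS fraction of only $O(\delta)+o(1)$. We obtain the sharp constant from an inequality between Kendall's $\tau$ and the $L^2$ norm.

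## 1 Introduction

Automatic scorers of machine translation (MT) are selected by meta-evaluation, which compares their judgments of a pool of systems with human MQM scores (Freitag et al., 2021). MQM combines adequacy and fluency, and the pool determines which of the two the comparison rewards (Shayegh et al., 2025).

Shayegh and Kazemi (2026) make this lean adjustable. They weight the systems so that the adequacy share $\beta$ of the variance meets a target. To test the adjustment, they shift a scorer towards adequacy and away from fluency, and record whether its meta-evaluation score rises. Averaged over real scorers, it rises more often as $\beta$ grows.

Two questions remain. First, the evidence is empirical, although a meta-evaluation must also judge scorers that nobody has built yet. Can an adjustment be guaranteed to act in the intended direction on *every* scorer? Second, distant targets concentrate the weight on few systems, and the authors leave widening the usable range to future work. Is this loss of effective sample size (ESS) unavoidable?

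We show that both obstacles come from placing the weights on systems. PA and SPA are averages over pairs, and each system usually belongs both to pairs that reward adequacy and to pairs that reward fluency. A system weight scales the two kinds together. Pair weights can move mass from one kind to the other while leaving each system's total weight unchanged.

We measure the lean by the weight $\alpha\in[0,1]$ of the pairs that reward adequacy. The table gives our results for PA on $\Gamma$-diffuse pools. These are i.i.d. pools whose density is bounded by a product of integral $\Gamma$ (§4.1); Gaussian pools are an example. The entries hold with probability tending to one as $K\to\infty$.

| | System weights | Our pair weights |
|---|---|---|
| Right direction for every scorer | Only if all but $6\sqrt{\Gamma K}$ weights are equal | Always |
| $\mathrm{ESS}/K$ at lean $\alpha$ | At most $\frac{32\Gamma}{\pi^2}\min(\alpha,1-\alpha)+o(1)$ | Exactly $1$ whenever $\min(\alpha,1-\alpha)\ge6\sqrt{\Gamma/K}$ |

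The left column covers every rule for weighting systems, including rules that inspect the data.

Our contributions are: (1) an exact description of guaranteed control under PA and SPA, with the range it can reach at full ESS on any finite pool (Theorems 1 and 2); (2) a sharp bound on the cost of system weights, and a proof that they cannot give the guarantee except in degenerate ways (Theorems 3 and 4); and (3) a proof that pair weights reach nearly every lean, and nearly every $\beta$, on large diffuse pools (Theorems 5 and 6).

## 2 Background and Related Work

### 2.1 Meta-Evaluation

**Meta-metrics.** PA (Kocmi et al., 2021) counts the system pairs that a scorer orders as humans do. SPA (Thompson et al., 2024) compares the confidences of two paired permutation tests instead.

**Choosing pairs.** Treating pairs unequally is an established idea. Kocmi et al. (2021) report accuracy on pairs with significant human differences, and Deutsch et al. (2022) keep pairs with close automatic scores. In statistics, Quade (1974) restricts Kendall's $\tau$ to matched pairs, and Blom (1976) studies U-statistics over designed sets of pairs. Our subject is the direction in which pair weights act, and how far they can move while all systems stay equally represented.

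### 2.2 Adequacy and Fluency

Flamich et al. (2025) establish a tradeoff between the two aspects. Shayegh et al. (2025) trace its effect on meta-evaluation, break PA down by whether the aspects agree on a pair, and alter the lean with synthetic systems. Shayegh and Kazemi (2026) is the closest work. We take from it the weighted meta-metrics, the use of ESS, and the test by scorer augmentation.

### 2.3 Mathematical Tools

Our two notions of control correspond to increasing differences and single crossing (Milgrom and Shannon, 1994). Our linear program moves weight along alternating cycles of a two-coloured graph, a structure studied by Chvátal and Hammer (1977) and Bhattacharya et al. (2007). The tradeoff between Kendall's $\tau$ and *entropy* is known from the Mallows model (Starr, 2009; Kenyon et al., 2020). ESS calls for an $L^2$ counterpart (Lemma 1), which we have not found in the literature.

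## 3 Approach

### 3.1 Weighted Meta-Metrics

System $k$ has Adequacy MQM $a_k$, Fluency MQM $f_k$, and total $t_k=a_k+f_k$. The *tradeoff direction* is
$$u=\lambda a-\mu f,\qquad \lambda,\mu>0 .$$
Shayegh and Kazemi (2026) use $\lambda=1/\sigma(a)$ and $\mu=1/\sigma(f)$, where $\sigma$ is the standard deviation across systems. We assume that the $t_k$ are distinct and that the $u_k$ are distinct. Every pair is written $e=(k,l)$ with $t_k>t_l$.

A *scorer* is any real array $s(k,i)$ indexed by systems and segments. The human array $h$ has system means $t$. A *pair weighting* $\omega$ is a probability vector on pairs, and $\omega^0$ is the uniform one. The weighted meta-metric is
$$M(s;\omega)=\sum_e\omega_e\,\phi_e(s).$$

- For **PA**, $\phi_e(s)$ is $1$ if $s$ gives $k$ a higher mean than $l$, and $0$ otherwise.
- For **SPA**, fix the sampled permutations, each given by the nonempty set $I$ of segments that it swaps. The confidence $c_e(s)$ is the fraction of these sets with $\sum_{i\in I}(s(k,i)-s(l,i))>0$, which is one minus the estimated $p$-value. Then $\phi_e(s)=1-|c_e(h)-c_e(s)|$. We assume $c_e(h)>0$.

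Under SPA, a pair is *decided* if $c_e(h)=1$. Under PA, every pair is decided. Let $\zeta$ be the fraction of undecided pairs.

A *system weighting* $w$ is a probability vector on systems with at least two positive entries. It induces the pair weighting $\omega^w_{kl}\propto w_kw_l$.

### 3.2 The Lean Parameter

For $d>0$, let $s+du$ add $du_k$ to every score of system $k$. The *gain* of this shift is
$$G(s,d;\omega)=M(s+du;\omega)-M(s;\omega).$$
The adequacy-over-fluency preference of Shayegh and Kazemi (2026) is the fraction of positive gains along a sequence of such shifts.

**Definition 1.** We say $\omega'$ *dominates* $\omega$ if $G(s,d;\omega')\ge G(s,d;\omega)$ for all $s$ and all $d>0$. It *weakly dominates* $\omega$ if the same inequality holds for the signs of the gains.

Either relation ensures that the preference does not fall for any base scorer. We call a sweep of weightings *(weakly) faithful* if each member (weakly) dominates all earlier ones.

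A pair $(k,l)$ is an *adequacy pair* if $u_k>u_l$, and a *fluency pair* otherwise. Denote the two classes by $\mathcal A$ and $\mathcal F$. The *lean* is
$$\alpha(\omega)=\sum_{e\in\mathcal A}\omega_e .$$
This parameter has the same meaning on every dataset: under PA, the largest possible gain is $\alpha$ and the smallest is $\alpha-1$ (by Lemma 2 in Appendix A.4).

Let $L_{\mathcal A}$ be the size of a largest set of systems containing only adequacy pairs, and define $L_{\mathcal F}$ likewise.

### 3.3 Effective Sample Size

The *load* of system $k$ is $\ell_k=\frac12\sum_{e\ni k}\omega_e$, so loads sum to one. We set
$$\mathrm{ESS}(\omega)=1\Big/\sum_k\ell_k^2 .$$
It equals $K$ exactly when all loads are equal.

This extends the usual $\mathrm{ESS}(w)=\|w\|_2^{-2}$. The loads of $\omega^w$ are $w_k(1-w_k)/(1-\|w\|_2^2)$, which lie between $w_k/(1+\|w\|_2)$ and $w_k/(1-\|w\|_2^2)$. Hence
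$$\mathrm{ESS}(w)-2\le\mathrm{ESS}(\omega^w)\le\big(\sqrt{\mathrm{ESS}(w)}+1\big)^2 .$$

The extension also keeps the statistical meaning of ESS, even when few pairs carry weight.

**Proposition 1.** *Fix the human scores and $\omega$. If the rows $s(k,\cdot)$ are independent, then $\operatorname{Var}M(s;\omega)\le1/\mathrm{ESS}(\omega)$ under PA and SPA. Under PA, some scorer with independent rows has variance at least $3/(64\,\mathrm{ESS}(\omega))$.*

*Proof.* Changing row $k$ changes $M$ by at most $2\ell_k$. A function of independent variables with bounded differences $c_k$ has variance at most $\frac14\sum_kc_k^2$ (Boucheron et al., 2013, §3.2). This gives the upper bound.

For the lower bound, let $s(k,i)=t_k+RB_k$, where $R$ exceeds the range of $t$ and the $B_k$ are independent Bernoulli($p$). Then $1-M=\sum_{(k,l)}\omega_{kl}(1-B_k)B_l$. Let $x_k$ and $y_k$ be the weights of the pairs joining $k$ to better and to worse systems. Projecting onto the $B_k$ gives
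$$\operatorname{Var}M\ge p(1-p)\sum_k\big((1-p)x_k-py_k\big)^2 .$$
The bracket's values at $p=\frac14$ and $p=\frac34$ differ by $\ell_k$, so their squares sum to at least $\ell_k^2/2$. One of these two choices of $p$ therefore has variance at least $\frac3{16}\cdot\frac14\sum_k\ell_k^2$. ∎

### 3.4 Meta-Evaluation's Response to the Weights

**Theorem 1 (Dominance).** *Under PA or SPA, $\omega'$ dominates $\omega$ if and only if*

- *$\omega'_e\ge\omega_e$ on decided adequacy pairs,*
- *$\omega'_e\le\omega_e$ on decided fluency pairs, and*
- *$\omega'_e=\omega_e$ on undecided pairs.*

(Proof in Appendix A.1.)

The third condition reflects SPA's penalty for overconfidence. On an undecided pair, the same shift helps some scorers and hurts others. If we move such pairs anyway, in the direction prescribed for their class, dominance fails by at most $\sum_e|\omega'_e-\omega_e|(1-c_e(h))$.

### 3.5 Our Algorithm

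We remove a fraction $y_e$ of the uniform weight of each decided fluency pair. We add a multiple $z_e$ of it to each decided adequacy pair. An optional cap $\kappa\in(0,\infty]$ limits concentration on single pairs. The program is
$$\max\ \sum_ey_e\quad\text{s.t.}\quad\sum_{e\ni k}z_e=\sum_{e\ni k}y_e\ \ \text{for all }k,\qquad0\le y_e\le1,\qquad0\le z_e\le\kappa .\tag{$\mathcal Q$}$$

> **Algorithm 1: Faithful sweep**
> 1. Solve $(\mathcal Q)$. Set $\omega^+_e=(1+z_e)\omega^0_e$ on decided adequacy pairs, $\omega^+_e=(1-y_e)\omega^0_e$ on decided fluency pairs, and $\omega^+_e=\omega^0_e$ elsewhere.
> 2. Repeat with $\mathcal A$ and $\mathcal F$ exchanged to obtain $\omega^-$.
> 3. For $\theta\in[-1,1]$, return $\omega^\theta=(1-|\theta|)\,\omega^0+|\theta|\,\omega^{\operatorname{sign}\theta}$.

The whole sweep costs two linear programs with at most $\binom K2$ variables each. It uses no scorer.

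**Theorem 2 (Reachable range).** *On every pool, under PA or SPA:*

*(a) The sweep is faithful, and $\mathrm{ESS}(\omega^\theta)=K$ for all $\theta$.*

*(b) Among weightings $\omega\le(1+\kappa)\omega^0$ with ESS equal to $K$ that dominate $\omega^0$ or are dominated by it, the attainable leans are exactly $[\alpha(\omega^-),\alpha(\omega^+)]$.*

*(c) Some set $S$ of systems contains at most $|S|(K-1)/(2\kappa)$ decided adequacy pairs and satisfies*
$$1-\alpha(\omega^+)\le2|S|/K+\zeta .$$
*The symmetric statement holds for $\alpha(\omega^-)$. In particular, under PA with $\kappa=\infty$, we have $\alpha(\omega^-)\le2L_{\mathcal A}/K$ and $\alpha(\omega^+)\ge1-2L_{\mathcal F}/K$.*

(Proof in Appendix A.2.)

For example, take PA, $\lambda=\mu$, $\kappa=\infty$, and four systems at $(a,f)=(\pm2,\pm1)$. The two vertical sides of this rectangle are the fluency pairs. The sweep covers all of $[0,1]$ with all four systems equally loaded. A system weighting reaches either endpoint only by discarding two systems.

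## 4 Analysis

### 4.1 Setup

Fix a compact interval $J\subset(0,\infty)$, possibly a single point. A pool is *$\Gamma$-diffuse* if its points $(a_k,f_k)$ are i.i.d. and, whenever $\lambda/\mu\in J$, the density of $(t,u)$ is at most a product $g_1(t)g_2(u)$ with $\int g_1\int g_2\le\Gamma$. Necessarily $\Gamma\ge1$.

Bounded densities with bounded support qualify for every $J$, as do nondegenerate Gaussians. For a single direction, independent $t$ and $u$ give $\Gamma=1$. A Gaussian with $\operatorname{corr}(t,u)=\rho$ gives $\Gamma=\sqrt{(1+|\rho|)/(1-|\rho|)}$.

"With high probability" (w.h.p.) refers to $K\to\infty$. The conclusions hold simultaneously for all $\lambda/\mu\in J$, so the direction may be estimated from the pool. The $o(1)$ terms do not depend on the weighting.

### 4.2 Main Results

**The cost of system weights.** A lean close to $1$ requires $t$ and $u$ to be nearly concordant under $w$. The next inequality measures how much concentration this forces. For a probability density $r$ on $[0,1]^2$, let $D(r)$ be the probability that two independent draws are ordered oppositely by the two coordinates. Kendall's $\tau$ is $1-2D(r)$.

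**Lemma 1 (Discordance inequality).** *Every square-integrable probability density $r$ on $[0,1]^2$ satisfies*
$$D(r)\int r^2\ \ge\ \frac{\pi^2}{32},$$
*and the constant is best possible.*

**Theorem 3 (Sharp cost).** *On a $\Gamma$-diffuse pool, w.h.p. every system weighting $w$ satisfies*
$$\frac{\mathrm{ESS}(w)}K\le\frac{32\,\Gamma}{\pi^2}\min\{\alpha(\omega^w),\,1-\alpha(\omega^w)\}+o(1).$$
*For a fixed direction with $t$ and $u$ independent, so that $\Gamma=1$, no smaller constant can replace $32/\pi^2$.*

(Proofs in Appendix A.3.)

Thus, when $\Gamma=1$, a lean of $0.95$ asymptotically leaves at most about $16\%$ of the systems.

**The direction of system weights.** Paying this cost does not buy a guarantee.

**Theorem 4 (Reversals).**

*(a) On any pool, under PA, suppose $\omega^w$ weakly dominates $\omega^0$ or is weakly dominated by it. Then at least $K-L_{\mathcal A}-L_{\mathcal F}$ entries of $w$ are equal. On a $\Gamma$-diffuse pool, this number is w.h.p. at least $K-6\sqrt{\Gamma K}$.*

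*(b) For each $\varepsilon\in(0,1)$ and $\Gamma$, there is $\gamma>0$ such that the following holds w.h.p. on a $\Gamma$-diffuse pool. Let $w$ satisfy $\mathrm{ESS}(w)\ge\varepsilon K$ and $\|w-\frac1K\mathbf 1\|_1\ge\varepsilon$, and let $d>0$. Then there are scorers $s,s'$ with*
$$G(s,d;\omega^0)\ge\gamma,\quad G(s,d;\omega^w)\le-\gamma,\qquad G(s',d;\omega^0)\le-\gamma,\quad G(s',d;\omega^w)\ge\gamma .$$
*This holds under PA, and under SPA provided $\zeta\le\gamma$.*

(Proof in Appendix A.4.)

Whichever aspect $w$ was meant to favour, it therefore overturns some verdict in favour of the other. This is compatible with the experiments of Shayegh and Kazemi (2026), which average over existing scorers.

**The reach of pair weights.** By Theorem 2, only a large set with few decided pairs of one class can obstruct our sweep. Theorem 3 shows that every large set in a diffuse pool has many pairs of both classes. The property that defeats system weights thus makes pair weights succeed.

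**Theorem 5 (Nearly full range at full ESS).** *On a $\Gamma$-diffuse pool, let $\delta=\max\{\alpha(\omega^-),1-\alpha(\omega^+)\}$, so that Algorithm 1 covers every lean in $[\delta,1-\delta]$ faithfully with ESS equal to $K$. W.h.p.:*

*(a) under PA with $\kappa=\infty$, we have $\delta\le6\sqrt{\Gamma/K}$;*

*(b) under PA or SPA, for every $\kappa$, we have $\delta\le6\sqrt{\Gamma/\kappa}+5(\Gamma\zeta)^{1/3}+o(1)$.*

(Proof in Appendix A.5.)

Part (b) shows that the sweep need not rest on a sparse set of comparisons. When $\zeta=0$, any fixed lean in $(0,1)$ is reached with no pair exceeding a constant multiple of its uniform weight.

By Proposition 1, the variance caused by independent system-level noise is at most $1/K$ throughout the sweep. Under PA, no weighting improves this worst case by more than a constant factor.

### 4.3 Additional Analysis

The same separation holds for the parameter of Shayegh and Kazemi (2026). Their Proposition 1 writes variances as weighted sums of squared gaps, so $\beta$ extends to pair weightings as
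$$\beta(\omega)=\frac{\sum_{(k,l)}\omega_{kl}(a_k-a_l)^2}{\sum_{(k,l)}\omega_{kl}\big[(a_k-a_l)^2+(f_k-f_l)^2\big]} .$$

**Theorem 6 (Sweeping $\beta$).** *Let the pool be i.i.d. from a bounded density with bounded support, and fix $\varepsilon\in(0,\frac12)$. The following hold w.h.p.*

*(a) There is a sweep through $\omega^0$ along which $\beta$ increases continuously and covers $[\varepsilon,1-\varepsilon]$, while ESS stays at least $K-O(\sqrt K)$. Under PA, it is weakly faithful for all $\lambda,\mu>0$ at once.*

*(b) Every system weighting has $\mathrm{ESS}(w)/K\le C\sqrt{\min\{\beta,1-\beta\}}+o(1)$, where $\beta=\beta(\omega^w)$ and $C$ depends only on the density.*

(Proof in Appendix A.6.)

## 5 Conclusion

We characterized when reweighting moves a meta-evaluation towards adequacy for every scorer. On large diffuse pools, system weights meet this standard under PA only in degenerate ways, and their ESS shrinks at least linearly as the lean nears an extreme. Pair weights meet it with all systems equally represented. They do so over almost the whole range under PA, and also under SPA when few pairs are undecided.

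**Use in practice.** An organizer can solve $(\mathcal Q)$ and its mirror image from the human annotations alone, before any scorer is submitted. The resulting interval states exactly how much dominance-preserving control the dataset permits at full ESS.

## Limitations

We report no experiments. Theorems 1 and 2 apply at every pool size, but the asymptotic bounds are uninformative for the 12 to 16 systems in the datasets of Shayegh and Kazemi (2026). There the range must be computed. Under SPA it may be narrow, because undecided pairs cannot move.

The scorers in Theorem 4 are constructed. They rule out a general guarantee, but do not show that existing scorers suffer reversals.

We treat the human scores as fixed and do not cover Pearson correlation. Proposition 1 bounds the effect of scorer noise, but we prove nothing about the explainability-by-MQM test of Shayegh and Kazemi (2026). Finally, a pair weighting uses only real comparisons, yet it generally does not describe two independent draws from a population of systems.

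## References

- A. Bhattacharya, U. N. Peled, and M. K. Srinivasan. 2007. Cones of closed alternating walks and trails. *Linear Algebra and its Applications*, 423.
- G. Blom. 1976. Some properties of incomplete U-statistics. *Biometrika*, 63.
- S. Boucheron, G. Lugosi, and P. Massart. 2013. *Concentration Inequalities*. Oxford University Press.
- V. Chvátal and P. L. Hammer. 1977. Aggregation of inequalities in integer programming. *Annals of Discrete Mathematics*, 1.
- D. Deutsch, R. Dror, and D. Roth. 2022. Re-examining system-level correlations of automatic summarization evaluation metrics. arXiv:2204.10216.
- G. Flamich, D. Vilar, J.-T. Peter, and M. Freitag. 2025. You cannot feed two birds with one score: The accuracy-naturalness tradeoff in translation. arXiv preprint.
- M. Freitag et al. 2021. Experts, errors, and context: A large-scale study of human evaluation for machine translation. *TACL*, 9.
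- J. M. Hammersley. 1972. A few seedlings of research. In *Sixth Berkeley Symposium on Mathematical Statistics and Probability*.
- R. Kenyon, D. Král', C. Radin, and P. Winkler. 2020. Permutations with fixed pattern densities. *Random Structures & Algorithms*, 56.
- T. Kocmi et al. 2021. To ship or not to ship: An extensive evaluation of automatic metrics for machine translation. In *WMT*.
- P. Milgrom and C. Shannon. 1994. Monotone comparative statics. *Econometrica*, 62.
- D. Quade. 1974. Nonparametric partial correlation. In *Measurement in the Social Sciences*.
- B. Shayegh and N. Kazemi. 2026. Mind which bird you favour: Parameterizing adequacy–fluency balance in meta-evaluation of machine translation. arXiv:2609.14795.
- B. Shayegh et al. 2025. Feeding two birds or favoring one? Adequacy–fluency tradeoffs in evaluation and meta-evaluation of machine translation. arXiv:2509.20287.
- S. Starr. 2009. Thermodynamic limit for the Mallows model on $S_n$. *Journal of Mathematical Physics*, 50.
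- B. Thompson, N. Mathur, D. Deutsch, and H. Khayrallah. 2024. Improving statistical significance in human evaluation of automatic metrics via soft pairwise accuracy. arXiv:2409.09598.
- V. N. Vapnik and A. Ya. Chervonenkis. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16.

## A Proofs

### A.1 Proof of Theorem 1

Put $\Delta_e=\phi_e(s+du)-\phi_e(s)$, so that
$$G(s,d;\omega')-G(s,d;\omega)=\sum_e(\omega'_e-\omega_e)\Delta_e .$$

**[Sufficiency]** On a decided pair, $\phi_e(s)$ is either the PA indicator or $c_e(s)$. Both are nondecreasing when a constant is added to all differences $s(k,i)-s(l,i)$. The shift adds $d(u_k-u_l)$. Hence $\Delta_e\ge0$ on decided adequacy pairs and $\Delta_e\le0$ on decided fluency pairs, and every term of the sum is nonnegative.

On an undecided pair, $c_e(s)$ moves in the same way. So $\Delta_e\ge-(1-c_e(h))$ on $\mathcal A$ and $\Delta_e\le1-c_e(h)$ on $\mathcal F$. This gives the bound stated after the theorem.

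**[Necessity]** Fix $e=(k,l)$ and $d>0$. Choose $\eta>0$ with $\eta|h(k,i)-h(l,i)|<d|u_k-u_l|$ for all $i$. On systems $k$ and $l$, let $s$ equal either $\eta h$ or $\eta h-du$. Give the other systems constant scores so far from each other, and from those of $k$ and $l$, that the shift affects no other pair.

Write $c=c_e(h)\in(0,1]$ under SPA, and $c=1$ under PA. The array $\eta h$ has confidence $c$ on $e$. The arrays $\eta h\pm du$ have confidence $0$ or $1$, according to the sign of $\pm(u_k-u_l)$. The values of $\Delta_e$ are therefore:

| | $s=\eta h$ | $s=\eta h-du$ |
|---|---|---|
| $e\in\mathcal A$ | $-(1-c)$ | $c$ |
| $e\in\mathcal F$ | $-c$ | $1-c$ |

Dominance requires $(\omega'_e-\omega_e)\Delta_e\ge0$ for both scorers. If $c=1$, this is the stated inequality. If $c<1$, both signs of $\Delta_e$ occur, which forces $\omega'_e=\omega_e$. ∎

### A.2 Proof of Theorem 2

**[Parts (a) and (b)]** The equality constraints of $(\mathcal Q)$ say that every load remains $1/K$. In particular, the total weight remains one. By Theorem 1, the feasible points correspond exactly to the capped weightings with ESS equal to $K$ that dominate $\omega^0$. Their lean is $\alpha(\omega^0)+\sum_ey_e/\binom K2$, so $\omega^+$ maximizes it. Symmetrically, $\omega^-$ minimizes the lean among those dominated by $\omega^0$.

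As $\theta$ increases, decided adequacy weights do not decrease, decided fluency weights do not increase, and the other weights and all loads stay fixed. Theorem 1 gives (a). Continuity in $\theta$ gives (b).

**[Part (c)]** The program is feasible and bounded. By linear programming duality, there is $x\in\mathbb R^K$ such that the optimal $(y,z)$ maximizes
$$\sum_{(k,l)}y_{kl}(1+x_k+x_l)-\sum_{(k,l)}z_{kl}(x_k+x_l)$$
over the box $0\le y\le1$, $0\le z\le\kappa$. Let $S=\{k:x_k<0\}$.

A decided fluency pair with $\omega^+_{kl}>0$ has $y_{kl}<1$. Hence $x_k+x_l\le-1$, and the pair meets $S$. The pairs meeting $S$ have total weight at most $\sum_{k\in S}2\ell_k=2|S|/K$. The undecided pairs have total weight $\zeta$. This bounds $1-\alpha(\omega^+)$.

A decided adequacy pair inside $S$ has $x_k+x_l<0$. If $\kappa=\infty$, no such pair exists, since the maximum is finite. Otherwise it has $z_{kl}=\kappa$. Each system satisfies $\sum_{e\ni k}z_e=\sum_{e\ni k}y_e\le K-1$. Summing over $k\in S$ shows that there are at most $|S|(K-1)/(2\kappa)$ such pairs.

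Under PA with $\kappa=\infty$, the set $S$ contains only fluency pairs, so $|S|\le L_{\mathcal F}$. Exchanging the two classes treats $\omega^-$. ∎

### A.3 Proofs of Lemma 1 and Theorem 3

**[The inequality]** Define
$$P_1(x,y)=\int_y^1r(x,y')\,dy',\qquad P_2(x,y)=\int_x^1r(x',y)\,dx' .$$
Let $(X,Y)$ and $(X',Y')$ be independent draws from $r$. Integrating over the values $(x,y)$ of $(X,Y')$ gives
$$D(r)=2\Pr(X<X',\,Y>Y')=2\int P_1P_2 .$$
By Cauchy–Schwarz,
$$D(r)\int r^2\ge2\Big(\int r\sqrt{P_1P_2}\Big)^2=2\Big(\mathbb E\sqrt{P_1(X,Y)P_2(X,Y)}\Big)^2 .$$

Let $r_1$ be the density of $X$. Given $X=x$, the variable $P_1(X,Y)$ is uniform on $[0,r_1(x)]$. Therefore
$$\Pr(P_1\le v)=\int_0^1\min\{v,r_1(x)\}\,dx\le v,$$
and the same bound holds for $P_2$. A union bound now yields
$$\mathbb E\sqrt{P_1P_2}=\int_0^\infty\!\!\int_0^\infty\Pr(P_1>v_1^2,\,P_2>v_2^2)\,dv_1dv_2\ge\int_0^\infty\!\!\int_0^\infty(1-v_1^2-v_2^2)_+\,dv_1dv_2=\frac\pi8 .$$
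Hence $D(r)\int r^2\ge2(\pi/8)^2=\pi^2/32$.

**[Sharpness of Lemma 1]** Let $Z$ have density $\frac12\cos z$ on $[-\frac\pi2,\frac\pi2]$. This density has squared $L^2$ norm $\pi/8$. Two independent copies satisfy $\mathbb E|Z-Z'|=2\int\frac14\cos^2z\,dz=\pi/4$.

For small $b>0$, let $X$ be uniform on $[\frac{\pi b}2,1-\frac{\pi b}2]$ and independent of $Z$. Let $r_b$ be the density of $(X,X+bZ)$. Two draws are discordant exactly when $X-X'$ lies between $0$ and $-b(Z-Z')$. The density of $X-X'$ is at most $1/(1-\pi b)$. Thus
$$D(r_b)\le\frac{\pi b}{4(1-\pi b)},\qquad\int r_b^2=\frac{\pi}{8b(1-\pi b)} .$$
The product is at most $\pi^2/(32(1-\pi b)^2)$. Letting $b\to0$ completes the proof of Lemma 1.

**[From densities to pools]** Intersections of four half-planes form a class of finite VC dimension. By the inequality of Vapnik and Chervonenkis (1971), w.h.p. the empirical frequency of every such set is within $K^{-9/20}$ of its probability. We work on this event, which involves neither $w$ nor the direction.

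Let $m=\lfloor K^{1/5}\rfloor$. Cut the $t$-axis into $m$ consecutive intervals of equal $g_1$-mass, and the $u$-axis into $m$ of equal $g_2$-mass. Each of the $m^2$ cells has probability at most $\Gamma/m^2$. It therefore holds at most $\Gamma'K/m^2$ systems, where $\Gamma'=\Gamma+K^{-1/20}$.

Fix $w$, and put $q=\mathrm{ESS}(w)/K$ and $\alpha=\alpha(\omega^w)$. Spread the total weight of each cell uniformly over the corresponding square of the $m\times m$ grid on $[0,1]^2$. Call the resulting density $r$. Cauchy–Schwarz within each cell gives
$$\int r^2\le\Gamma'K\|w\|_2^2=\Gamma'/q .$$
Cauchy–Schwarz within each column shows that two draws from $r$ share a column with probability at most $\Gamma'/(mq)$. The same holds for rows.

Generate each draw by sampling a system from $w$ and then a point of its square. If two draws share neither a row nor a column, they are discordant exactly when their systems form a fluency pair. Since $2\sum_{\mathcal F}w_kw_l\le1-\alpha$, Lemma 1 gives
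$$\frac{\pi^2q}{32\,\Gamma'}\le D(r)\le1-\alpha+\frac{2\Gamma'}{mq}.$$
For $A,B\ge0$, the inequality $q\le A+B/q$ implies $q\le A+\sqrt B$. Hence
$$q\le\frac{32\,\Gamma'}{\pi^2}(1-\alpha)+\frac{8\,\Gamma'}{\pi\sqrt m}.$$
Replacing $u$ by $-u$ gives the bound with $\alpha$ in place of $1-\alpha$.

**[Sharpness of Theorem 3]** If $t$ and $u$ are independent, their distribution functions map the systems to uniform points $(x_k,y_k)$ of the square. Take $w_k\propto r_b(x_k,y_k)$. The laws of large numbers for means and U-statistics give
$$\mathrm{ESS}(w)/K\to1\Big/\int r_b^2,\qquad1-\alpha(\omega^w)\to D(r_b)>0 .$$
The ratio of these limits is at least $32(1-\pi b)^2/\pi^2$, and $b$ can be arbitrarily small. ∎

Applying Theorem 3 to uniform weights on subsets gives a consequence that we use twice.

**Corollary 1.** *On a $\Gamma$-diffuse pool, let $c_0=\pi^2/(32\Gamma)$. W.h.p., every set $S$ of systems contains at least $\big(\frac{c_0}2(|S|/K)^3-o(1)\big)K^2$ pairs of each class.*

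### A.4 Proof of Theorem 4

Write $\mathcal A[V]$ and $\mathcal F[V]$ for the pairs of each class inside a set $V$.

**Lemma 2 (Test scorers).** *For disjoint sets $U,V$ of systems and $d>0$, there is a scorer whose PA gain is $\omega(\mathcal A[V])-\omega(\mathcal F[U])$ for every $\omega$. Its SPA gain differs from this by at most twice the weight of the undecided pairs.*

*Proof.* Use scores that are constant across segments: $R+\eta t_k$ on $U$, $2R-\eta t_k$ on $V$, and $u_k$ elsewhere. For large $R$, the shift changes no comparison between the three blocks. For small $\eta>0$, the shifted scorer orders each block by $u$.

Before the shift, $U$ is ordered correctly, $V$ is ordered in reverse, and the third block is already ordered by $u$. So the shift spoils exactly $\mathcal F[U]$ and repairs exactly $\mathcal A[V]$. Under SPA, each change is multiplied by $2c_e(h)-1$, which equals $1$ on decided pairs. ∎

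The next bound is the classical first-moment estimate for monotone subsequences (see Hammersley, 1972).

**Lemma 3 (Monotone subsets).** *Let $K$ i.i.d. points in the plane have a density bounded by a product of integral at most $\Gamma$. W.h.p., every increasing or decreasing subset has at most $3\sqrt{\Gamma K}$ points. On a $\Gamma$-diffuse pool, w.h.p. $L_{\mathcal A},L_{\mathcal F}\le3\sqrt{\Gamma K}$ for all $\lambda/\mu\in J$.*

*Proof.* A given ordered $n$-tuple increases in both coordinates with probability at most $\Gamma^n/(n!)^2$. The expected number of such tuples is thus at most $(\mathrm e^2\Gamma K/n^2)^n$. This tends to zero for $n=\lceil3\sqrt{\Gamma K}\rceil$. Decreasing subsets are symmetric.

A pair $(k,l)$ lies in $\mathcal A$ exactly when $(a_k-a_l)/(t_k-t_l)>\mu/(\lambda+\mu)$. So $\mathcal A$ grows with $\lambda/\mu$, and it suffices to apply the first claim at the two endpoints of $J$. ∎

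**[Part (a)]** Relabel the systems so that $w_1\ge\dots\ge w_K$. We may assume $K-L_{\mathcal A}-L_{\mathcal F}\ge2$. Suppose that $\omega^w$ weakly dominates $\omega^0$.

The first $L_{\mathcal A}+1$ systems contain a fluency pair $e'$. The last $L_{\mathcal F}+1$ contain an adequacy pair $e$, which is disjoint from $e'$. Lemma 2 supplies a scorer with gain $\omega_e-\omega_{e'}$. This gain is zero under $\omega^0$, so it is nonnegative under $\omega^w$. Hence
$$w_{K-L_{\mathcal F}}^2\ \ge\ \prod_{k\in e}w_k\ \ge\ \prod_{k\in e'}w_k\ \ge\ w_{L_{\mathcal A}+1}^2 .$$
All weights with indices from $L_{\mathcal A}+1$ to $K-L_{\mathcal F}$ therefore coincide. The opposite dominance follows by exchanging the two classes. Lemma 3 gives the last claim.

**[Part (b)]** Let $v_k=Kw_k$. The average of $v_k^2$ is at most $1/\varepsilon$. The averages of $(v_k-1)_+$ and $(1-v_k)_+$ are equal, and both are at least $\varepsilon/2$.

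The *light* set $\{k:v_k\le1\}$ therefore has at least $\varepsilon K/2$ members. The *heavy* set $\{k:v_k>1+\varepsilon/4\}$ contributes at least $\varepsilon/4$ to the average of $(v_k-1)_+$. By Cauchy–Schwarz, it has at least $\varepsilon^3K/16$ members. By Corollary 1, both sets contain at least $2\gamma_0K^2$ pairs of each class, for some $\gamma_0=\gamma_0(\varepsilon,\Gamma)>0$.

Deleting one system changes a pair count by less than $K$. We can thus choose a heavy subset $U$ and a light subset $V$ with
$$|\mathcal F[U]|=\gamma_0K^2+O(K),\qquad|\mathcal A[V]|=(1+\varepsilon/4)\gamma_0K^2+O(K).$$
Let $s$ be the scorer of Lemma 2. Its PA gain under $\omega^0$ is $\varepsilon\gamma_0/2+o(1)$. Under $w$,
$$\sum_{\mathcal A[V]}w_kw_l-\sum_{\mathcal F[U]}w_kw_l\le\big[(1+\varepsilon/4)-(1+\varepsilon/4)^2\big]\gamma_0+o(1)\le-\frac{\varepsilon\gamma_0}4+o(1).$$
The normalizer $\sum_{k<l}w_kw_l$ is at most $\frac12$. So the PA gain under $\omega^w$ is at most $-\varepsilon\gamma_0/2+o(1)$.

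For $s'$, take $\gamma_0K^2+O(K)$ adequacy pairs from a heavy subset and $(1+\varepsilon/4)\gamma_0K^2+O(K)$ fluency pairs from a light subset. The same computation applies with all signs reversed.

Finally, consider SPA. By Cauchy–Schwarz, the sum of $w_kw_l$ over undecided pairs is at most $\sqrt\zeta\,K\|w\|_2^2/2\le\sqrt\zeta/(2\varepsilon)$. The normalizer is at least $\frac14$ for large $K$. By Lemma 2, each of the four gains differs from its PA value by at most $4\sqrt\zeta/\varepsilon$. Any $\gamma>0$ with $\gamma+4\sqrt\gamma/\varepsilon<\varepsilon\gamma_0/2$ therefore works. ∎

### A.5 Proof of Theorem 5

Part (a) follows from Theorem 2(c) and Lemma 3.

For (b), take the set $S$ of Theorem 2(c) and put $q=|S|/K$. Counting decided and undecided pairs separately, $S$ contains at most $(q/\kappa+\zeta)K^2/2$ adequacy pairs. Corollary 1 then gives
$$c_0q^3\le q/\kappa+\zeta+o(1).$$
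So either $c_0q^3\le2q/\kappa$ or $c_0q^3\le2\zeta+o(1)$. Since $2/c_0<6.5\,\Gamma$,
$$q\le(6.5\,\Gamma/\kappa)^{1/2}+(6.5\,\Gamma\zeta)^{1/3}+o(1).$$
Substitute this into $1-\alpha(\omega^+)\le2q+\zeta$ and use $\zeta\le(\Gamma\zeta)^{1/3}$. This gives the stated bound for $\omega^+$. The argument for $\omega^-$ is symmetric. ∎

### A.6 Proof of Theorem 6

**[Part (a)]** Decrease $\varepsilon$ if necessary so that w.h.p. $\beta(\omega^0)\in(\varepsilon,1-\varepsilon)$. Put $\eta=\sqrt\varepsilon/2$. Join systems $k$ and $l$ when
$$0<f_l-f_k<\eta\,(a_k-a_l).$$
A joined pair has $t_k>t_l$, and $u_k>u_l$ for all $\lambda,\mu>0$. Its own value of $\beta$ exceeds $1/(1+\eta^2)>1-\varepsilon$.

Take a maximal matching of joined pairs, and let $\tilde\omega^+$ be uniform on it. Then $\beta(\tilde\omega^+)>1-\varepsilon$. Two systems are joined exactly when they are concordant in the coordinates $(-f,\ \eta a+f)$. So the unmatched systems almost surely form a decreasing subset in these coordinates. The density there is again bounded with bounded support. By Lemma 3, w.h.p. only $O(\sqrt K)$ systems are unmatched, and $\mathrm{ESS}(\tilde\omega^+)\ge K-O(\sqrt K)$.

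Exchanging $a$ and $f$ gives $\tilde\omega^-$, which has $\beta(\tilde\omega^-)<\varepsilon$ and is supported on fluency pairs for all $\lambda,\mu>0$.

For $-1<\theta<1$, set $\tilde\omega^\theta=(1-|\theta|)\omega^0+|\theta|\tilde\omega^{\operatorname{sign}\theta}$. The ESS bound follows from convexity of $\sum_k\ell_k^2$. On each half of the interval, $\beta$ is a ratio of affine functions of $\theta$ with positive denominator. It therefore increases continuously and covers $[\varepsilon,1-\varepsilon]$.

Under PA, $G(s,d;\tilde\omega^-)\le0\le G(s,d;\tilde\omega^+)$. Hence
$$\frac{G(s,d;\tilde\omega^\theta)}{1-|\theta|}=G(s,d;\omega^0)+\frac{|\theta|}{1-|\theta|}\,G(s,d;\tilde\omega^{\operatorname{sign}\theta})$$
is nondecreasing in $\theta$. So is the sign of the gain, which is weak faithfulness.

**[Part (b)]** Let $R$ be the diameter of the support. The $w$-weighted variances of $a$ and $f$ sum to at most $R^2$, so that of $f$ is at most $(1-\beta)R^2$. By Chebyshev's inequality, at least half of the weight lies on systems whose $f_k$ falls in one interval of length $2R\sqrt{2(1-\beta)}$.

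The density of $f$ is bounded. By the Glivenko–Cantelli theorem, the interval holds $n\le(C'\sqrt{1-\beta}+o(1))K$ systems, uniformly in $w$. Cauchy–Schwarz gives $\frac14\le n\|w\|_2^2$, so $\mathrm{ESS}(w)\le4n$. Exchanging $a$ and $f$ gives the bound with $\beta$ in place of $1-\beta$. ∎
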